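\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,mathtools,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand*{\RR}{\mathbb{R}}
\newcommand*{\QQ}{\mathbb{Q}}
\newcommand*{\cG}{\mathcal{G}}
\newcommand*{\cE}{\mathcal{E}}
\newcommand*{\one}{\mathbf{1}}
\newcommand*{\maxfn}[1]{\max\nolimits_{#1}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Aut}{Aut}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Graphs of Two-Hidden-Layer ReLU Maxima\\via Team Matches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
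We study exact representations of \(\maxfn{n}(x)=\max\{x_1,\dots,x_n\}\) by ReLU networks with two hidden layers whose first layer computes pairwise maxima. Each second-layer neuron then reads the edges of a graph on the inputs. We determine, up to two vertices per graph, which families of graphs can be used. They are the families that can decide which of two teams contains the largest input when teammates are never compared.

Two nearly tight bounds follow, with lower bounds valid for arbitrary real weights. First, a permutation-symmetric representation with \(O(n)\) edges per neuron has width at least \(n!/2^{O(n)}\). Thus the factorial width caused by the symmetrization of \citet{ruess} cannot be avoided, and the Caterpillar Net of \citet{zimmermann} is optimal in this class up to a factor \(2^{O(n)}\). The previous lower bound was quadratic. Second, among representations that use only forests, the least number of non-isomorphic forests is \(2^{n^{1/2+o(1)}}\). In particular, every solution of the linear system used by Rue\ss{} et al.\ has support size \(2^{\Omega(\sqrt n)}\).
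\end{abstract}

\section{Introduction}

We study which comparisons the neurons of a shallow ReLU network must combine in order to compute \(\maxfn{n}(x)\coloneqq\max\{x_1,\dots,x_n\}\) on all of \(\RR^n\). This function governs exact representation in general, because every continuous piecewise-linear function on \(\RR^d\) is a signed sum of maxima of \(d+1\) affine functions \citep{wangsun}.

Write \([n]\coloneqq\{1,\dots,n\}\), \(\relu(t)\coloneqq\max\{0,t\}\) and \(m_{ij}(x)\coloneqq\max\{x_i,x_j\}\), so that \(m_{ii}(x)=x_i\). A \emph{pairwise function} is a real linear combination \(g=\sum_{i\le j}w_{ij}m_{ij}\). Its \emph{graph} \(G(g)\) has vertex set \([n]\) and an edge \(ij\) whenever \(i<j\) and \(w_{ij}\neq0\). A \emph{certificate} of \emph{width} \(s\) is an identity
\begin{equation}\label{eq:certificate}
  \maxfn{n}=\sum_{\nu=1}^{s}\lambda_\nu\relu(g_\nu)
\end{equation}
with real coefficients \(\lambda_\nu\) and pairwise functions \(g_\nu\). It describes a network with two hidden layers, and \(G(g_\nu)\) records which first-layer comparisons feed the neuron \(\nu\). Second-layer and output biases would add nothing, since they disappear when the input is scaled to infinity. Adding a pairwise function to the right-hand side requires only the neurons \(\relu(\pm x_i)\) and \(\relu(x_i-x_j)\), whose graphs are empty.

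For a family \(\cG\) of graphs on \([n]\), we call \eqref{eq:certificate} a \emph{\(\cG\)-certificate} if every \(G(g_\nu)\) belongs to \(\cG\). Our question is: \emph{for which families \(\cG\) does a \(\cG\)-certificate exist?}

\subsection{Two-hidden-layer representations and their size}

\citet[NeurIPS'21 / SIDMA'23]{hertrich} conjectured that \(\maxfn{n}\) needs \(\lceil\log_2n\rceil\) hidden layers, and \citet[STOC'26]{bakaev} refuted this at \(n=5\). \citet{ruess} then found certificates for all \(n\le12\); see also \citet{wangbasu}. For multisets \(A,B\) of \(k\) index pairs each, they use the block
\[
  \Phi_{A,B}=\max\{h_A,h_B\}=h_A+\relu(h_B-h_A),
  \qquad h_A\coloneqq\sum_{(i,j)\in A}m_{ij},
\]
and its sum \(F_{A,B}\) over all coordinate permutations. They solve the linear system
\begin{equation}\label{eq:ansatz}
  \maxfn{n}=\sum_{A,B}\lambda_{A,B}F_{A,B}
\end{equation}
for \(k=\lfloor(n-1)/2\rfloor\). A solution gives a certificate whose graphs have at most \(2k\) edges. Their solutions have up to \(39042\) nonzero coefficients, a number they call the \emph{support size}, and each coefficient stands for up to \(n!\) blocks. They observe experimentally that \(A\) and \(B\) can be taken to be forests, and they ask for a structural explanation of the solutions.

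Existence has since been settled. \citet{brunck} proved that two hidden layers suffice for every \(n\), and they report concurrent proofs by Zimmermann and by Tallavarjula and Rastegar. The Caterpillar Net of \citet{zimmermann} is a certificate of width \(n!\,2^{O(n)}\). Its dictionary consists of neurons whose graphs are caterpillar trees and their subforests, which fall into \(2^{\Theta(n)}\) isomorphism types.

Much less is known about what is necessary. To our knowledge, the best width lower bound is the quadratic one of \citet[COLT'26]{safran}, even for solutions of \eqref{eq:ansatz}. The depth bounds of \citet[NeurIPS'25]{grillo} assume that all breakpoints lie on hyperplanes \(x_i=x_j\), which fails in the second layer of \eqref{eq:certificate}. \citet{cheng} gives an obstruction for a specific dictionary at \(n=7\), but it concerns the denominators of the coefficients.

\subsection{Main results}

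A \emph{match} is a pair \((S,T)\) of disjoint nonempty subsets of \([n]\), called \emph{teams}. For \emph{generic} \(x\), meaning that its coordinates are distinct, and for a bipartite graph \(H\subseteq S\times T\), put
\[
  W_{S,T}(x)\coloneqq\one\Bigl[\max_{a\in S}x_a>\max_{b\in T}x_b\Bigr],
  \qquad
  y^H(x)\coloneqq\prod_{(a,b)\in H}\one[x_a>x_b].
\]
We say that \(\cG\) \emph{decides} the match if \(W_{S,T}\) is a linear combination of monomials \(y^H\) with \(H\subseteq S\times T\) and \(H\in\cG\). Thus one has to determine which team has the strongest player without comparing teammates. Let \(\cG^{+}\) consist of the graphs that belong to \(\cG\) after the edges at two suitable vertices are deleted.

\begin{theorem}\label{thm:main}
Let \(\cG\) be a nonempty family of graphs on \([n]\) that is closed under deleting edges.
\begin{enumerate}
  \item[(a)] If there is a \(\cG\)-certificate, then \(\cG^{+}\) decides every match.
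  \item[(b)] If \(\cG\) decides every match, then there is a \(\cG\)-certificate with rational weights.
\end{enumerate}
\end{theorem}

The two exceptional vertices cannot be reduced to one (Remark~\ref{rem:two}). Geometrically, \(\cG\) decides every match exactly when its members give signed decompositions of all products of two simplices (Appendix~\ref{app:products}).

Our first application concerns symmetrization. Call a certificate \emph{symmetric} if the set \(\{g_1,\dots,g_s\}\) is closed under permuting coordinates. Every solution of \eqref{eq:ansatz} gives such a certificate. One might hope to avoid factorial width by choosing blocks with many symmetries, whose orbits are short. For sparse blocks this is impossible.

\begin{theorem}\label{thm:factorial}
There is an absolute constant \(c\) such that the following holds for all \(K\ge1\). If all graphs of a certificate have at most \(Kn\) edges, then one of them has at most \((cK)^n\) automorphisms. If the certificate is also symmetric, then its width is at least
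\[
  \frac{n!}{(cK)^n}.
\]
\end{theorem}

For constant \(K\), this is tight up to a factor \(2^{O(n)}\). With at most \(n^{2-\varepsilon}\) edges per graph, the bound is still \(n^{(\varepsilon-o(1))n}\). Appendix~\ref{app:general} extends it to symmetric networks with an arbitrary first layer of fewer than \(\binom n3\) neurons.

Our second application concerns the number of different graphs.

\begin{theorem}\label{thm:types}
\leavevmode
\begin{enumerate}
  \item[(a)] If all graphs of a certificate have at most \(n+r\) edges, where \(r\ge0\), then they fall into at least \(2^{\,n/(48(r+\sqrt n))-2}\) isomorphism types.
  \item[(b)] There is a certificate with rational weights whose graphs are forests of only \(2^{O(\sqrt n\log n)}\) isomorphism types.
\end{enumerate}
\end{theorem}

Hence the least number of non-isomorphic forests in a certificate is \(2^{n^{1/2+o(1)}}\). Each \(F_{A,B}\) contributes at most one type of nonempty graph, so part~(a) also bounds the support size.

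\begin{corollary}\label{cor:support}
For \(k=\lfloor(n-1)/2\rfloor\), every solution of \eqref{eq:ansatz} has support size \(2^{\Omega(\sqrt n)}\). The support size remains superpolynomial for all \(k\le n/2+o(n/\log n)\).
\end{corollary}

Table~\ref{tab:comparison} compares these bounds with earlier ones.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Quantity to be minimized & Earlier work & This paper\\
\midrule
Symmetric width, \(O(n)\) edges per graph & between \(\Omega(n^2)\) and \(n!\,2^{O(n)}\) & at least \(n!\,2^{-O(n)}\)\\
Number of non-isomorphic forests & at most \(2^{O(n)}\) & \(2^{n^{1/2+o(1)}}\)\\
Support size for \(k=\lfloor(n-1)/2\rfloor\) & examples for \(n\le12\) & at least \(2^{\Omega(\sqrt n)}\)\\
\bottomrule
\end{tabular}
\caption{Comparison with \citet{safran}, \citet{zimmermann} and \citet{ruess}.}
\label{tab:comparison}
\end{table}

\paragraph{Conceptual contribution.}
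Theorem~\ref{thm:main} replaces a question about the cancellation of ReLU breakpoints by a question about a single Boolean function of comparisons. It also explains why caterpillars work. If two teams play under the rule that the winner stays on, then the games form a caterpillar. Every other knockout format yields a certificate as well, and some formats need far fewer kinds of trees.

\subsection{Idea of the proofs}

For necessity, fix two teams and retain the neurons whose input changes when the whole first team is shifted. The breakpoints of these neurons must cancel among themselves. It follows that their derivative in a coordinate \(i\) depends only additively on the comparisons of \(i\) with its teammates. After suitable tie-breaking and passing to dual cones, we can remove these comparisons by altering the edges at two vertices.

For sufficiency, we replace \(\relu\) by the exponential function, so that sums of pairwise maxima become monomials. The existence of a certificate then reduces to membership in a module over a polynomial ring, which we establish with the Nullstellensatz. Treating Minkowski sums as products in this way is the viewpoint of the polytope algebra \citep{mcmullen}.

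Both lower bounds use one consequence of necessity: every transportation problem between the teams can be solved, apart from two suppliers, along the edges of a single neuron. Varying the demands forces many degree sequences. Taking the ratio of demand to supply close to the golden ratio forces a graph with few automorphisms.

\section{From certificates to matches}\label{sec:necessity}

Throughout this section, fix a certificate \eqref{eq:certificate} and a match with \(S\cup T=[n]\). We write \(\one_U\in\RR^n\) for the indicator vector of \(U\subseteq[n]\), and put \(u\coloneqq\one_S\).

\subsection{A subnetwork whose breakpoints cancel}

A \emph{chamber} is a connected component of the set of generic points. A \emph{region} is a component of the complement of the hyperplanes \(x_a=x_b\) with \(a\in S\) and \(b\in T\). Sort the coordinates of a generic point, and call each maximal block of consecutive teammates a \emph{run}. The ordered list of runs, viewed as sets, depends only on the region. The chambers in the region are obtained by ordering each run arbitrarily.

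The directional derivative \(\partial_um_{ij}\) is constant if \(i\) and \(j\) are teammates, and \(\partial_um_{ab}=\one[x_a>x_b]\) for \(a\in S\) and \(b\in T\). Therefore
\[
  \theta_\nu(x)\coloneqq\one[\partial_ug_\nu(x)\ne0]
\]
depends only on the comparisons along the edges of \(G(g_\nu)\) between \(S\) and \(T\). In particular, it has a constant value \(\theta_\nu(R)\) on each region \(R\).

\begin{lemma}\label{lem:subnetwork}
For every region \(R\), the function
\[
  f_R\coloneqq\sum_\nu\theta_\nu(R)\,\lambda_\nu\relu(g_\nu)
\]
agrees on the closure of \(R\) with a pairwise function \(h_R\). Moreover, \(\partial_uh_R=W_{S,T}\) at all generic points of \(R\).
\end{lemma}

\begin{proof}
On a chamber \(\Omega\subseteq R\), every \(g_\nu\) is a linear form, and this form is nonzero at \(u\) exactly when \(\theta_\nu(R)=1\). So within \(\Omega\), the breakpoints of \(f_R\) lie on finitely many hyperplanes that do not contain \(u\). Those of \(\maxfn{n}-f_R\) lie on finitely many hyperplanes that contain \(u\). Since \(\maxfn{n}\) is linear on \(\Omega\), the two functions have the same breakpoints, which therefore lie in finitely many subspaces of codimension two. Removing these subspaces leaves \(\Omega\) connected, so \(f_R\) is linear on \(\Omega\). Also \(\partial_u(\maxfn{n}-f_R)=0\) on \(\Omega\), which gives \(\partial_uf_R=W_{S,T}\).

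Let \(F\) be the set of points of \(R\) that are constant on every run. It lies in the closure of every chamber in \(R\), and it is relatively open in a subspace containing \(u\). Each \(g_\nu\) with \(\theta_\nu(R)=1\) is thus given on \(F\) by a nonzero linear form. Choose \(z\in F\) at which none of these forms vanishes. Near \(z\), the function \(f_R\) equals the pairwise function
\[
  h_R\coloneqq\sum_{\nu:\ g_\nu(z)>0}\theta_\nu(R)\,\lambda_\nu g_\nu .
\]
Every chamber in \(R\) meets every neighborhood of \(z\), and both functions are linear on it. Hence they agree on all these chambers, and on their closures by continuity.
\end{proof}

For \(i\in S\) and generic \(x\), let \(U\coloneqq\{j:x_j>x_i\}\), and define
\[
  Y_{i,\nu}(x)\coloneqq\lambda_\nu\theta_\nu(x)\Bigl(\relu\bigl(g_\nu(\one_{U\cup\{i\}})\bigr)-\relu\bigl(g_\nu(\one_U)\bigr)\Bigr),
  \qquad
  Y_i\coloneqq\sum_\nu Y_{i,\nu}.
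\]
The value \(Y_{i,\nu}(x)\) is determined by the comparisons involving \(i\) and those along the edges of \(G(g_\nu)\) between \(S\) and \(T\).

Both \(\one_U\) and \(\one_{U\cup\{i\}}\) lie in the closure of the chamber of \(x\). By Lemma~\ref{lem:subnetwork}, \(Y_i(x)\) is therefore the partial derivative \(\partial_ih_R(x)\), where \(R\) is the region of \(x\). Since \(h_R\) is pairwise, we obtain
\begin{equation}\label{eq:additive}
  W_{S,T}=\sum_{i\in S}Y_i,
  \qquad
  Y_i=\psi_i+\sum_{j\in S\setminus\{i\}}\psi_{ij}\,\one[x_j>x_i],
\end{equation}
where the functions \(\psi_i\) and \(\psi_{ij}\) are constant on regions.

\subsection{Tie-breaking and duality}

For a set \(D\) of arcs on \([n]\), consider the mutually dual closed cones
\[
  P(D)\coloneqq\{x: x_p\ge x_q\text{ for all }(p,q)\in D\},
  \qquad
  C(D)\coloneqq\cone\{e_p-e_q:(p,q)\in D\}.
\]
We use the standard fact that \emph{every linear relation among indicator functions of closed convex cones also holds for their dual cones} \citep[Theorem~IV.1.5]{barvinok}. We denote the indicator function of a cone \(P\) by \([P]\).

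\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
It suffices to treat matches with \(S\cup T=[n]\). For any other match, take the identity for \((S,[n]\setminus S)\) and place the coordinates outside \(S\cup T\) below all others.

Call a generic vector \(\eta\) \emph{admissible} if \(\eta_a>\eta_b\) for all \(a\in S\) and \(b\in T\). A function \(\chi\) that is constant on chambers extends to all of \(\RR^n\) by
\[
  \chi^\eta(x)\coloneqq\lim_{\varepsilon\downarrow0}\chi(x+\varepsilon\eta).
\]
If \(\chi\) is constant on regions, then this extension is the same for all admissible \(\eta\), and we denote it by \(\bar\chi\). By \eqref{eq:additive},
\[
  Y_i^\eta=\bar\psi_i+\sum_{j\in S\setminus\{i\}}\bar\psi_{ij}\bigl(\one[x_j>x_i]+\one[x_j=x_i]\,\one[\eta_j>\eta_i]\bigr).
\]
Fix an admissible \(\xi\). For distinct \(i,j\in S\), choose an admissible \(\xi(i)\) whose largest coordinate has index \(i\), and an admissible \(\xi(j,i)\) whose largest and second largest coordinates have indices \(j\) and \(i\). The last formula gives
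\begin{equation}\label{eq:tiebreak}
  \overline W_{S,T}=\sum_{i\in S}Y_i^\xi
  =\sum_{i\in S}\Bigl(Y_i^{\xi(i)}+\sum_{j\in S:\ \xi_j>\xi_i}\bigl(Y_i^{\xi(j,i)}-Y_i^{\xi(i)}\bigr)\Bigr).
\end{equation}

Thus \(\overline W_{S,T}\) is a linear combination of functions \(Y_{i,\nu}^\eta\) with \(\eta=\xi(j,i)\) or \(\eta=\xi(i)\). In the second case put \(j\coloneqq i\). Orient each comparison on which \(Y_{i,\nu}\) depends as an arc \((p,q)\) with \(\eta_p>\eta_q\). After tie-breaking, its outcome is \(\one[x_p\ge x_q]\). Expanding \(Y_{i,\nu}^\eta\) as a polynomial in these outcomes writes it as a linear combination of functions \([P(D)]\). Each such \(D\) is acyclic and has the following property:
\begin{quote}
(\(*\)) Every arc starts in \(S\). Every arc that starts outside \(\{i,j\}\) ends in \(T\) and is an edge of \(G(g_\nu)\).
\end{quote}

On the other hand, \(\overline W_{S,T}\) is the indicator function of the union of the cones \(P(\{a\}\times T)\) with \(a\in S\). Apply inclusion--exclusion to this union and dualize \eqref{eq:tiebreak}. The result is
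\[
  \sum_{\emptyset\ne X\subseteq S}(-1)^{|X|+1}[C(X\times T)]=\sum_Dc_D\,[C(D)],
\]
where each \(D\) satisfies (\(*\)) for some \(i,j,\nu\).

The cone \(C(S\times T)\) consists of the vectors with coordinate sum zero that are nonnegative on \(S\) and nonpositive on \(T\). Let \(H_D\subseteq S\times T\) be the set of pairs \((a,b)\) such that \(D\) contains a directed path from \(a\) to \(b\). A nonnegative flow on an acyclic digraph decomposes into paths from vertices of positive net outflow to vertices of negative net outflow. Hence \(C(D)\cap C(S\times T)=C(H_D)\). Multiplying the last identity by \([C(S\times T)]\) yields
\begin{equation}\label{eq:dual}
  \sum_{\emptyset\ne X\subseteq S}(-1)^{|X|+1}[C(X\times T)]=\sum_Dc_D\,[C(H_D)].
\end{equation}
Dualizing once more and restricting to generic points gives \(W_{S,T}=\sum_Dc_Dy^{H_D}\). By (\(*\)), a path that starts outside \(\{i,j\}\) is a single edge of \(G(g_\nu)\). Therefore \(H_D\in\cG^+\).
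\end{proof}

\begin{corollary}\label{cor:transport}
Let positive supplies \((p_a)_{a\in S}\) and positive demands \((d_b)_{b\in T}\) have equal sums. Then there are a neuron \(\nu\), indices \(i,j\in S\), and a nonnegative matrix \((t_{ab})\) with row sums \(p_a\) and column sums \(d_b\), such that
\[
  t_{ab}>0\ \text{ and }\ a\notin\{i,j\}\quad\Longrightarrow\quad ab\in G(g_\nu).
\]
\end{corollary}

\begin{proof}
Evaluate \eqref{eq:dual} at \(\sum_ap_ae_a-\sum_bd_be_b\). On the left only \(X=S\) contributes, so the value is nonzero. The point therefore lies in some \(C(H_D)\), and its conic coefficients form the required matrix.
\end{proof}

\begin{remark}\label{rem:two}
Taking \(|T|=1\) shows that some graph of every certificate has a vertex of degree at least \(n-3\). The certificate for \(\maxfn{6}\) of \citet{ruess} attains this bound, through the block with edges \(12,13,14,56\).

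One exceptional vertex would not suffice in Theorem~\ref{thm:main}(a). The identity \(\maxfn{4}=m_{34}+\relu(m_{12}-m_{34})\) uses no edge between \(S=\{1,2\}\) and \(T=\{3,4\}\). With one exceptional vertex, every \(H_D\) in \eqref{eq:dual} would be a star. No star can carry positive supplies and demands at all four vertices.
\end{remark}

\section{From matches to certificates}\label{sec:sufficiency}

\subsection{Exponentials of pairwise functions}

In this section, functions are compared at generic points. Put \(v_j\coloneqq e^{x_j}\), \(v_{ab}\coloneqq e^{m_{ab}}\) and
\[
  \rho_{S,T}\coloneqq\prod_{a\in S,\ b\in T}(v_a-v_b).
\]
Let \(\cE(\cG)\) be the rational span of the functions \(e^g\), where \(g\) is pairwise with integer weights and \(G(g)\in\cG\). Adding a linear form to \(g\) does not change its graph, so \(\cE(\cG)\) is closed under multiplication by Laurent polynomials in \(v_1,\dots,v_n\). We will prove the following statement, in which \(\cG\) need not be closed under deleting edges.

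\begin{proposition}\label{prop:sufficient}
If \(\cG\) contains the empty graph and \(\rho_{S,T}W_{S,T}\in\cE(\cG)\) for every match, then there is a \(\cG\)-certificate with rational weights.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b), assuming Proposition~\ref{prop:sufficient}]
The coefficients expressing \(W_{S,T}\) through the \(y^H\) solve a finite linear system over \(\QQ\), so we may take them to be rational. Since \((v_a-v_b)\one[x_a>x_b]=v_{ab}-v_b\), the function \(\rho_{S,T}y^H\) is a polynomial in \(v_1,\dots,v_n\) times \(\prod_{(a,b)\in H}(v_{ab}-v_b)\). Expanding the product gives exponentials whose graphs are subgraphs of \(H\). Hence \(\rho_{S,T}W_{S,T}\in\cE(\cG)\).
\end{proof}

The next lemma lets us return from exponentials to ReLUs.

\begin{lemma}\label{lem:transfer}
Let \(f_1,\dots,f_t\) be continuous and positively homogeneous. If \(\sum_lc_le^{f_l}=0\) at all generic points, then \(\sum_lc_l\relu(f_l)=0\) on \(\RR^n\).
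\end{lemma}

\begin{proof}
Fix a generic \(x\) and evaluate at \(\tau x\) for \(\tau>0\). Exponentials in \(\tau\) with distinct rates are linearly independent. So for every real number \(r\), the coefficients \(c_l\) with \(f_l(x)=r\) sum to zero. This proves the claim at \(x\), and continuity extends it to \(\RR^n\).
\end{proof}

\subsection{A membership lemma}

Regard \(v_1,\dots,v_n\) as indeterminates, and let \(\Lambda\coloneqq\QQ[v_1,\dots,v_n]\). For a nonempty set \(U\subseteq[n]\), let \(M_U\subseteq\Lambda^n\) be the \(\Lambda\)-module generated by the vectors
\[
  \rho_{S,U\setminus S}\,\one_S,\qquad\emptyset\ne S\subseteq U,
\]
where \(\rho_{U,\emptyset}=1\). For \(Q\in\Lambda[s]\), write \(Q'\) for its derivative in \(s\), and put
\[
  \langle Q\rangle_U\coloneqq\sum_{j\in U}Q(v_j)\,e_j,
  \qquad
  p_U(s)\coloneqq\prod_{j\in U}(s-v_j).
\]

\begin{lemma}\label{lem:module}
For every nonempty \(U\subseteq[n]\), there is \(N\ge1\) such that \(\langle Q\rangle_U\in M_U\) whenever \(p_U^N\) divides \(Q'\).
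\end{lemma}

\begin{proof}
We use induction on \(|U|\), the case \(|U|=1\) being trivial. Let \(N_0\) be valid for all nonempty proper subsets of \(U\), and suppose that \(p_U^{N_0}\) divides \(Q'\).

For a partition of \(U\) into nonempty sets \(X\) and \(Z\), we have
\[
  \langle Q\rangle_U=\langle Q\rangle_X+\langle Q\rangle_Z\in M_X+M_Z.
\]
If \(S\subseteq X\), then \(\rho_{S,U\setminus S}\) divides \(\rho_{X,Z}\,\rho_{S,X\setminus S}\), and likewise with \(X\) and \(Z\) exchanged. Hence \(\rho_{X,Z}\langle Q\rangle_U\in M_U\).

At a common complex zero of all the \(\rho_{X,Z}\), the coordinates indexed by \(U\) are equal. Otherwise we could take for \(X\) one class of equal coordinates. Let \(J\) be the ideal generated by the differences \(v_a-v_b\) with \(a,b\in U\). By the Nullstellensatz, some power \(J^t\) lies in the ideal generated by the \(\rho_{X,Z}\). Consequently,
\begin{equation}\label{eq:null}
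  J^t\langle Q\rangle_U\subseteq M_U\qquad\text{whenever }p_U^{N_0}\text{ divides }Q'.
\end{equation}

Fix \(a\in U\) and define
\[
  \gamma_{r,N}\coloneqq\Bigl\langle\int_{v_a}^s(\sigma-v_a)^r\,p_U(\sigma)^N\,d\sigma\Bigr\rangle_U,\qquad r\ge0 .
\]
The entries of this vector lie in \(\Lambda_0\coloneqq\QQ[v_j-v_a:j\in U]\) and are homogeneous of degree \(r+N|U|+1\). Since \(\Lambda_0\) is Noetherian, the \(\Lambda_0\)-module generated by all \(\gamma_{r,N_0}\) is generated by those with \(r\le r_0\), for some \(r_0\).

Choose \(N\) with \((N-N_0)|U|\ge r_0+t\). Expanding \(p_U^{N-N_0}\) in powers of \(\sigma-v_a\) shows that every \(\gamma_{r,N}\) lies in this module. Comparing degrees, it is a combination of \(\gamma_{0,N_0},\dots,\gamma_{r_0,N_0}\) whose coefficients are homogeneous elements of \(\Lambda_0\) of degree at least \(t\). These coefficients lie in \(J^t\), so \(\gamma_{r,N}\in M_U\) by \eqref{eq:null}.

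Finally, if \(p_U^N\) divides \(Q'\), then \(\langle Q\rangle_U-Q(v_a)\one_U\) is a \(\Lambda\)-linear combination of the \(\gamma_{r,N}\). As \(\one_U\in M_U\), the lemma follows.
\end{proof}

\subsection{Assembling the certificate}

We subdivide the simplex from several apexes and add the resulting identities with signs. The use of pyramid subdivisions goes back to \citet{bakaev}, and signed sums of pyramids also underlie the proofs of \citet{brunck}.

\begin{proof}[Proof of Proposition~\ref{prop:sufficient}]
Write \(m_U\coloneqq\max_{j\in U}x_j\), and choose \(N\) such that Lemma~\ref{lem:module} holds for all \(U\). The \(\Lambda\)-linear map
\[
  (q_j)_j\longmapsto\sum_{j\in U}q_j(v)\,\one[x_j=m_U]
\]
sends each generator of \(M_U\) to \(1\) or to some \(\rho_{S,U\setminus S}W_{S,U\setminus S}\). It therefore sends \(M_U\) into \(\cE(\cG)\), and we obtain
\begin{equation}\label{eq:membership}
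  Q(e^{m_U})\in\cE(\cG)\qquad\text{whenever }p_U^N\text{ divides }Q'.
\end{equation}

For \(h\in\{0,\dots,N\}^n\setminus\{0\}\), put
\[
  |h|\coloneqq\sum_jh_j,\qquad
  \mu_h(x)\coloneqq\frac{h^\top x}{|h|},\qquad
  c_h\coloneqq\prod_j(-1)^{h_j}\binom N{h_j}.
\]
The binomial theorem gives \(\sum_{h\ne0}c_h=-1\). For each \(x\), some index \(j\) in the support of \(h\) satisfies \(x_j\le\mu_h(x)\). Pairing the sets \(I\) that differ in this index shows that
\[
  \sum_{I\subseteq\operatorname{supp}h}(-1)^{|I|}\relu\bigl(m_{[n]\setminus I}-\mu_h\bigr)=0,
\]
where a term with \(I=[n]\) is read as zero. The term with \(I=\emptyset\) equals \(\maxfn{n}-\mu_h\). Multiplying by \(c_h\) and summing over \(h\) gives
\begin{equation}\label{eq:apex}
  \maxfn{n}=-\sum_{h\ne0}c_h\mu_h
  +\sum_{\emptyset\ne I\subsetneq[n]}(-1)^{|I|}
   \sum_{h:\ I\subseteq\operatorname{supp}h}\frac{c_h}{|h|}\relu\bigl(|h|\,m_{[n]\setminus I}-h^\top x\bigr).
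\end{equation}

Fix \(I\) and the entries \(h_j\) with \(j\in I\). Let \(r\ge1\) be their sum, and let \(U\coloneqq[n]\setminus I\). Consider the sum over the remaining entries of \(h\), with \(\relu\) replaced by the exponential function. By the binomial theorem, it is a rational multiple of
\[
  \prod_{j\in I}v_j^{-h_j}\int_0^{e^{m_U}}s^{r-1}\prod_{j\in U}\Bigl(1-\frac s{v_j}\Bigr)^Nds .
\]
Up to sign, this is a Laurent monomial times \(Q(e^{m_U})\), where \(Q'=s^{r-1}p_U^N\). It lies in \(\cE(\cG)\) by \eqref{eq:membership}. By Lemma~\ref{lem:transfer}, the corresponding part of \eqref{eq:apex} is a rational combination of functions \(\relu(g)\), with \(g\) pairwise and integral and \(G(g)\in\cG\). The linear part of \eqref{eq:apex} needs only the empty graph.
\end{proof}

\section{Automorphisms and the factorial width bound}\label{sec:factorial}

Let \(\varphi\coloneqq(1+\sqrt5)/2\). If every supply is \(1\) and every demand is \(\varphi\), then no small set of vertices is close to balanced. We show that a sparse graph with many automorphisms splits into small sets that can exchange very little flow.

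\begin{proof}[Proof of Theorem~\ref{thm:factorial}]
We may assume \(n\ge10\). Partition \([n]\) so that \(|T|\) is the integer nearest to \(n/\varphi^2\). Then
\[
  \bigl||S|-\varphi|T|\bigr|=\bigl|n-\varphi^2|T|\bigr|\le\varphi^2/2,
  \qquad |S|\le2|T|.
\]
Apply Corollary~\ref{cor:transport} with supplies \(1\) and demands \(|S|/|T|\). This gives a nonempty graph \(G=G(g_\nu)\), indices \(i,j\) and a matrix \(t\). Let \(\Gamma\) be the group of automorphisms of \(G\) that preserve \(S\) and fix \(i\) and \(j\). Its index in \(\Aut(G)\) is at most \(2^nn^2\), so it suffices to bound \(|\Gamma|\).

Set rows \(i\) and \(j\) of \(t\) to zero and average over \(\Gamma\). We obtain a \(\Gamma\)-invariant flow on the edges of \(G\) between \(S\) and \(T\). The total flow \(\ell(w)\) at a vertex \(w\) is at most \(2\), and
\begin{equation}\label{eq:loads}
  \sum_{a\in S}|\ell(a)-1|+\sum_{b\in T}|\ell(b)-\varphi|\le2+2+\varphi^2/2\le6 .
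\end{equation}

Fix a prime \(q\le n\) and a Sylow \(q\)-subgroup \(\Pi\) of \(\Gamma\). Call an edge \emph{rigid} if its ends have the same stabilizer in \(\Pi\). If an edge is not rigid, then the stabilizer of one end moves the other end. The first end then lies on at least \(q\) edges with the same flow, so the edge carries at most \(2/q\).

Let \(X\) range over the components of the graph on \([n]\) formed by the rigid edges. Put
\[
  \alpha_X\coloneqq|X\cap S|,\qquad\beta_X\coloneqq|X\cap T|,\qquad\delta_X\coloneqq\gcd(\alpha_X,\beta_X).
\]
A rigid edge contributes equally to the total flow at \(X\cap S\) and at \(X\cap T\). There are at most \(Kn\) other edges, so \eqref{eq:loads} gives
\[
  \sum_X|\alpha_X-\varphi\beta_X|\le6+\frac{4Kn}q\le\frac{10Kn}q .
\]
On the other hand,
\[
  (\alpha_X-\varphi\beta_X)(\alpha_X+\beta_X/\varphi)=\alpha_X^2-\alpha_X\beta_X-\beta_X^2
\]
is a nonzero integer divisible by \(\delta_X^2\). Hence \(|\alpha_X-\varphi\beta_X|\ge\delta_X^2/|X|\). The Cauchy--Schwarz inequality and the trivial bound \(\delta_X\le|X|\) now yield
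\begin{equation}\label{eq:gcd}
  \sum_X\delta_X\le n\min\bigl\{1,\sqrt{10K/q}\bigr\}.
\end{equation}

Suppose there are \(z\) components. The group \(\Pi\) permutes them, and by Legendre's formula the image of this action has order at most \(q^{z/(q-1)}\). Let \(\Pi_0\) be its kernel. All vertices of a component \(X\) have the same stabilizer, so the group induced by \(\Pi_0\) on \(X\) acts freely on \(X\cap S\) and on \(X\cap T\). Its order \(q^e\) therefore divides \(\delta_X\), and
\[
  e\le\frac{q^e-1}{q-1}\le\frac{\delta_X-1}{q-1}.
\]
As \(\Pi_0\) embeds in the product of these groups,
\[
  \log_q|\Pi|\le\frac{z+\sum_X(\delta_X-1)}{q-1}=\frac{\sum_X\delta_X}{q-1}.
\]

Summing over all primes and using \eqref{eq:gcd}, we find
\[
  \log|\Gamma|\le n\sum_{q\text{ prime}}\frac{\log q}{q-1}\min\bigl\{1,\sqrt{10K/q}\bigr\}.
\]
Mertens' theorem states that \(\sum_{q\le y}(\log q)/(q-1)=\log y+O(1)\). The primes up to \(10K\) thus contribute \(\log K+O(1)\) to the sum. For \(l\ge0\), those between \(2^l\cdot10K\) and \(2^{l+1}\cdot10K\) contribute \(O(2^{-l/2})\). Hence \(\log|\Gamma|\le n(\log K+O(1))\), which proves the first claim.

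A symmetric certificate contains a neuron for each of the \(n!/|\Aut(G)|\) distinct relabelings of \(G\). This proves the second claim.
\end{proof}

\begin{remark}
\citet{zimmermann} proves that \(\maxfn{n}\) lies in the span of the functions \(\relu(\pm x_i)\) and \(\relu(x_i-x_j)\) together with a permutation-invariant family of at most \(6^{n-2}n!\) functions \(\relu(g)\). Each such \(g\) is pairwise and \(G(g)\) is a forest. For every fixed \(K\ge1\), the least symmetric width therefore lies between \(n!\,2^{-O(n)}\) and \(n!\,2^{O(n)}\).
\end{remark}

\section{The number of non-isomorphic forests}\label{sec:types}

\subsection{The lower bound}

The argument is modeled on the fact that a triangulation of a product of two simplices contains a tree for every possible degree vector on one side \citep[Section~12]{postnikov}.

\begin{proof}[Proof of Theorem~\ref{thm:types}(a)]
Let \(\beta\coloneqq\lfloor n/(48(r+\sqrt n))\rfloor\). We show that there are at least \(2^{\beta-1}\) types, and we may assume \(\beta\ge2\). Take \(|T|=\beta\), unit supplies on the other \(n-\beta\) vertices, and positive integer demands \(d_1\ge\dots\ge d_\beta\) with sum \(n-\beta\). The number of such demand vectors is at least
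\begin{equation}\label{eq:partitions}
  \frac1{\beta!}\binom{n-\beta-1}{\beta-1}\ge\Bigl(\frac n{2\beta^2}\Bigr)^{\beta-1}.
\end{equation}

Let \(G\) be the graph that Corollary~\ref{cor:transport} provides for \(d\), and let \(D_1\ge D_2\ge\cdots\) be its degrees. A vertex with demand \(d_l\) has at least \(d_l-2\) neighbors, so \(D_l\ge d_l-2\) for \(l\le\beta\).

Choosing one edge to \(T\) at each vertex of \(S\setminus\{i,j\}\) gives a forest with at least \(n-\beta-2\) edges. At most \(r+\beta+2\) edges of \(G\) lie outside this forest, so any \(\beta\) vertices span at most \(r+2\beta+2\) edges. It follows that \(D_1+\dots+D_\beta\le n+2r+2\beta+2\).

The nonnegative integers \(D_l+2-d_l\), for \(l\le\beta\), thus have sum at most \(2r+5\beta+2\). Given the type of \(G\), the first \(\beta-1\) of them determine \(d\). One type therefore serves at most
\[
  \binom{2r+6\beta+1}{\beta-1}\le\Bigl(\frac{6(2r+7\beta)}\beta\Bigr)^{\beta-1}
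\]
demand vectors. Our choice of \(\beta\) ensures \(12\beta(2r+7\beta)\le n/2\). Dividing \eqref{eq:partitions} by the last bound gives at least \(2^{\beta-1}\) types.
\end{proof}

\subsection{A knockout format with few forests}

Put \(W_{S,\emptyset}\coloneqq1\) and \(W_{\emptyset,T}\coloneqq0\). For \(a\in S\) and \(b\in T\), checking the two orders of \(x_a\) and \(x_b\) gives
\begin{equation}\label{eq:game}
  (v_a-v_b)W_{S,T}=(v_{ab}-v_b)\,W_{S,T\setminus\{b\}}-(v_{ab}-v_a)\,W_{S\setminus\{a\},T}.
\end{equation}
We view the four terms on the right as the outcomes of a \emph{game}. Either player is eliminated, and the edge \(ab\) is either \emph{recorded}, if the term contains \(v_{ab}\), or not recorded. A \emph{format} is a rule that uses the previous outcomes to choose the next two opponents among the survivors, until one team is empty. The recorded edges always form a forest with at most one survivor in each component. We regard each survivor as the root of its tree.

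No pair plays twice, so \(\rho_{S,T}\) supplies all factors needed to iterate \eqref{eq:game} along a format. Hence \(\rho_{S,T}W_{S,T}\in\cE(\cG)\) whenever \(\cG\) contains all final forests of the format.

\begin{proof}[Proof of Theorem~\ref{thm:types}(b)]
By Proposition~\ref{prop:sufficient}, it suffices to give formats for all matches whose final forests have \(2^{O(\sqrt n\log n)}\) types in total. Let \(L\coloneqq\lceil\sqrt n\rceil\). We keep each team as a queue of \emph{groups}, where the members of a group have isomorphic rooted trees. Initially each team is a single group. Empty groups are discarded.

\emph{First phase.} While both teams have at least \(L\) survivors, play the following \emph{round}. Repeatedly let a member of one front group play a member of the other. The loser is eliminated. The winner stays in its group if the edge is not recorded, and is set aside otherwise. The round ends as soon as a front group is empty. In each team, the players set aside have isomorphic rooted trees, and they form a new group at the back of the queue.

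We claim that this phase has at most \(2\sqrt n\) rounds. For each round, choose a group that it empties, and call the round that created this group its \emph{parent}. At most two rounds have no parent, and each round has at most one child through each team.

Suppose a round ends with \(\alpha\) survivors in \(S\) and \(\beta\) in \(T\). By the time its new \(S\)-group is empty, all these \(\alpha\) players have left their groups. This takes at least \(\alpha\) games, and every game eliminates a player. So the child through \(S\) ends with at most \(\beta\) survivors in total. Likewise, the child through \(T\) ends with at most \(\alpha\).

Call a round \emph{full} if it ends with \(\alpha,\beta\ge L\). Only the last round can fail to be full. By induction, the number of full rounds among a full round and its descendants is at most
\[
  1+\Bigl(\frac\beta L-1\Bigr)+\Bigl(\frac\alpha L-1\Bigr)=\frac{\alpha+\beta}L-1 .
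\]
Both brackets are nonnegative, so the bound also covers children that are absent or not full. Applying it to the rounds without a parent proves the claim. In particular, \(O(\sqrt n)\) groups remain.

\emph{Second phase.} One team now has fewer than \(L\) survivors. In each round, its first survivor plays members of the other team's front group until it is eliminated or that group is empty. If it is eliminated, the winner becomes a group of its own. Fewer than \(L\) rounds end with such an elimination. Every other round removes a group and creates none. So this phase also has \(O(\sqrt n)\) rounds.

\emph{Counting.} Describe the state by the two lists of groups, with their sizes and rooted types, and by the multiset of types of components without a survivor. In both phases, the state after a round is determined by the state before it and by how often each of the four outcomes occurred. The type of the final forest is therefore determined by \(|S|\), \(|T|\) and \(O(\sqrt n)\) integers between \(0\) and \(n\). This leaves \(2^{O(\sqrt n\log n)}\) possibilities.
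\end{proof}

\section{Conclusion and Open Problems}

Up to two vertices per graph, the graphs from which \(\maxfn{n}\) can be built are those that decide team matches. For the ansatz of \citet{ruess}, this shows that no choice of solution avoids factorial width or superpolynomial support. It also shows that far fewer kinds of forests suffice than the known constructions use.

Both quantitative lower bounds assume sparse graphs, although Theorem~\ref{thm:main} does not. A complete bipartite graph solves every transportation problem between its sides and has many automorphisms, so Corollary~\ref{cor:transport} alone cannot handle dense neurons. We do not know whether symmetric certificates with \(\Theta(n^2)\) edges per neuron can have width \(2^{O(n)}\).

Theorem~\ref{thm:types}(b) counts graphs and gives no control over the weights or the linear parts placed on them. It therefore does not bound the support size from above. Whether \eqref{eq:ansatz} has solutions of support size \(2^{o(n)}\) remains open, as does the factor \(\log n\) between the exponents in Theorem~\ref{thm:types}.

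\appendix

\section{Signed decompositions of products of simplices}\label{app:products}

For \(H\subseteq S\times T\), let \(\Delta_H\coloneqq\conv\{e_a-e_b:(a,b)\in H\}\). The polytope \(\Delta_{S\times T}\) is a product of two simplices.

\begin{proposition}
Let \(\cG\) be nonempty and closed under deleting edges. Then \(\cG\) decides every match if and only if, for every match \((S,T)\), the indicator function of \(\Delta_{S\times T}\) is a linear combination of those of the polytopes \(\Delta_H\) with \(H\subseteq S\times T\) and \(H\in\cG\).
\end{proposition}

\begin{proof}
Inclusion--exclusion gives
\[
  W_{S,T}=\sum_{\emptyset\ne X\subseteq S}(-1)^{|X|+1}y^{X\times T},
  \qquad
  y^{S\times T}=\sum_{\emptyset\ne X\subseteq S}(-1)^{|X|+1}W_{X,T}.
\]
So \(\cG\) decides every match if and only if every \(y^{S\times T}\) is a combination of the permitted \(y^H\). Breaking ties in favor of \(S\) turns such a relation into the same relation among the \([P(H)]\). By duality, this is equivalent to the relation among the \([C(H)]\). Each \(C(H)\) is the cone over \(\Delta_H\), and the empty graph accounts for the value at the origin.
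\end{proof}

The polytope \(\Delta_H\) is a simplex exactly when \(H\) is a nonempty forest \citep[Section~6.2]{deloera}. Choose any triangulation, without new vertices, of each product \(\Delta_{S\times T}\). By inclusion--exclusion and Theorem~\ref{thm:main}(b), the forests of these triangulations support a certificate. The staircase triangulations give caterpillars.

\section{Symmetric networks with a general first layer}\label{app:general}

Call a ReLU network \emph{symmetric} if the symmetric group acts on the neurons of each hidden layer so that, together with its action on the inputs, it preserves all weights and biases. This is the analogue of the symmetric circuits of \citet{dawar}.

\begin{corollary}
There is an absolute constant \(c'\) with the following property. Suppose a symmetric network with two hidden layers computes \(\maxfn{n}\), its first layer has fewer than \(\binom n3\) neurons, and each second-layer neuron has at most \(Kn\) nonzero incoming weights, where \(K\ge1\). Then its second layer has at least \(n!/(c'K)^n\) neurons.
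\end{corollary}

\begin{proof}
We may assume \(n\ge12\). The weight vector \(w\) of a first-layer neuron has fewer than \(\binom n3\) distinct permutations. Hence all but at most two of its entries have a common value \(\gamma\). Indeed, otherwise some union of its level sets would have size between \(3\) and \(n-3\), and this set alone would have at least \(\binom n3\) images.

Choose \(z=(t,\dots,t,t_1,t_2)\) with \(t>t_1,t_2\), such that a first-layer preactivation vanishes at \(z\) only if it vanishes for all values of \(t,t_1,t_2\). Such a neuron has zero bias and satisfies
\[
  w_{n-1}=w_n=0,\qquad w_1+\dots+w_{n-2}=0.
\]
If \(\gamma\ne0\), then the exceptional entries are the last two, and the sum equals \((n-2)\gamma\ne0\). So \(\gamma=0\), and \(w\) is a multiple of some \(e_i-e_j\) with \(i,j\le n-2\).

Evaluate the network at \(z+(x,0,0)\) for small \(x\in\RR^{n-2}\). Each second-layer preactivation becomes a constant plus a pairwise function of \(x\) with at most \(Kn\le2K(n-2)\) edges. If the constant is nonzero, then the output of the neuron is itself a constant plus a pairwise function. Subtracting the value at \(x=0\) and extending by homogeneity gives a certificate for \(\maxfn{n-2}\).

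The nonempty graphs of this certificate come from the second-layer neurons whose preactivation vanishes at \(z\). Permutations of the first \(n-2\) coordinates fix \(z\), so they permute these neurons and their graphs. The proof of Theorem~\ref{thm:factorial} finds a nonempty graph with at most \((2cK)^{n-2}\) automorphisms. There are thus at least \((n-2)!/(2cK)^{n-2}\) such neurons, which proves the claim for a suitable \(c'\).
\end{proof}

\end{document}
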